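# Exponential Weights with a Small Replay Buffer: Efficient Online Learning for All Convex Mixable Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous exponential weights gives logarithmic static regret and fast dynamic regret for mixable losses, but its distribution depends on every past loss. Cheap substitutes are known when the losses have good quadratic lower bounds or other special structure. We show that convexity is enough. For arbitrary convex losses in dimension $d$, our algorithm keeps $\mathrm{poly}(d,\log T)$ past losses, takes $\mathrm{poly}(d,\log T)$ time per round, and has mix-loss regret $\tilde O(d)$. The radius and the Lipschitz constant enter only through logarithms. For smooth convex mixable losses, this gives dynamic regret $\tilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$ at the same cost, where $P_T$ is the path length of the comparators. We also show that revisiting past losses is essential. If each loss can be queried polynomially many times, but only in its own round, the optimal regret is $\tilde\Theta(d^2)$, even with unlimited memory and computation.

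## 1 Introduction

Many fast rates in online learning come from one algorithm. Given convex losses $f_1,\dots,f_T$ on $\mathcal W\subset\mathbb R^d$, continuous exponential weights (EW) plays the distribution $Q_t\propto\exp(-\sum_{s<t}f_s)$. Its performance is measured by the *mix loss* and the corresponding regret,
$$
m_t(Q)=-\ln \mathbb E_{w\sim Q}\,e^{-f_t(w)},\qquad 
\mathrm{Reg}_T=\sum_{t=1}^T m_t(Q_t)-\min_{u\in\mathcal W}\sum_{t=1}^T f_t(u). \tag{1}
$$
For $G$-Lipschitz losses on a domain of radius $R$, EW has $\mathrm{Reg}_T=O(d\log(GRT))$. When the loss is mixable, this also bounds the ordinary regret (Vovk, 2001; Hazan et al., 2007).

Zhang, Zhao and Sugiyama (2025) carried this approach to non-stationary environments. They proved that EW with fixed share has dynamic regret $\tilde O(d+dT^{1/3}P_T^{2/3})$ for smooth mixable losses, where $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|_2$. The exponents of $T$ and $P_T$ are optimal (Baby and Wang, 2021). They left open whether the EW framework can be sped up to a per-round cost logarithmic in $T$, and they asked for efficient methods beyond the squared loss.

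The obstacle is already present in the static problem: a sum of $t$ convex functions generally has no small sufficient statistic. Sampling-based implementations therefore keep the whole history (Kalai and Vempala, 2002; Foster et al., 2018; Di Gennaro et al., 2026). Methods that discard it use quadratic surrogates. These need special structure and often make the regret linear in $GR$ (Hazan et al., 2007; Jézéquel et al., 2020; Agarwal et al., 2022). Sketching the cumulative loss is also difficult, since a relative-error approximation needs nearly linear space even for the logistic loss (Munteanu et al., 2018).

**Table 1.** Static regret for mixability constant 1. Here $L=\ln(dTRG/\delta)$, and our upper bounds hold with probability $1-\delta$.

| Losses | Method | Regret | Past losses kept | Cost per round |
|---|---|---|---|---|
| Convex | Continuous EW | $O(dL)$ | all | $\mathrm{poly}(d,T,L)$ |
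| Exp-concave | Hazan et al. (2007) | $\tilde O(d(1+GR))$ | none | $\mathrm{poly}(d,L)$ |
| Logistic | Jézéquel et al. (2020) | $\tilde O(d(1+GR))$ | none | $\tilde O(d^2)$ |
| Convex | **Theorem 1** | $O(dL^3\log 2d)$ | $O(d^4L^2)$ | $\mathrm{poly}(d,L)$ |
| Convex | **Theorem 2** | $O(d^2L^2)$ | none | $\mathrm{poly}(d,L)$ |
| Convex | **Theorem 3** (lower bound) | $\Omega(d^2/\log (kT))-1$ | none | any, with $k$ queries |

**Our Results.** Section 3 shows that the guarantee of EW can be attained, up to logarithmic factors, with time and memory polylogarithmic in the horizon. The losses may be nonsmooth, may have no curvature, and may depend on all $d$ directions at once. Section 4 derives dynamic regret bounds at the same cost. This answers the question of Zhang et al. (2025), up to powers of the logarithm, for every convex mixable loss.

Our algorithm *replays* a few old losses, meaning that it evaluates them at new points. Section 5 shows that replay is worth a factor of $d$. No learner that summarizes each loss on arrival, using polynomially many values and derivatives, can beat $\tilde\Omega(d^2)$. An efficient learner matches this bound.

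## 2 Preliminaries

### 2.1 Mixability and the Mix Loss

In online prediction, the learner sees $x_t$, predicts $z_t$, and pays $\ell(z_t,y_t)$. A parameter $w$ predicts $z(w,x_t)$ and pays $f_t(w)=\ell(z(w,x_t),y_t)$.

**Definition 1 (Mixability).** The loss $\ell$ is $\eta$-mixable if, for every random prediction $Z$, there is one prediction $z$ with $\ell(z,y)\le-\frac1\eta\ln\mathbb E\,e^{-\eta\ell(Z,y)}$ for all $y$.

Thus a bound on (1) for the losses $\eta f_t$, divided by $\eta$, bounds the prediction regret. Conversely, (1) is itself a 1-mixable problem whose predictions are distributions. It is therefore the most general convex mixable problem, and we study it directly.

### 2.2 Examples

The log loss is 1-mixable, so every likelihood that is log-concave in its parameter is an example.

**Example 1 (Robust regression).** Regression with Laplace noise has $f_t(w)=|y_t-w^\top x_t|+\ln2$. This loss is nonsmooth and is not $\eta$-exp-concave for any $\eta>0$.

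**Example 2 (Conditional random fields).** Let $f_t(w)=\ln\sum_y e^{w^\top\phi(x_t,y)}-w^\top\phi(x_t,y_t)$ with $\|\phi\|_2\le1$. This loss is 2-Lipschitz and 1-smooth. The label set may be exponentially large.

## 3 Proposed Method

### 3.1 Problem Setup

**Assumption 1 (Domain).** $\mathcal W$ is compact and convex and has a membership oracle. It contains the Euclidean unit ball and lies in the ball of radius $R$, both centered at the origin.

**Assumption 2 (Losses).** Each $f_t$ is convex. Its oracle returns the value and a subgradient of norm at most $G$, where $G\ge1$.

**Assumption 3 (Adversary).** The loss $f_t$ may depend on everything before round $t$, including the learner's internal randomness. It does not depend on the randomness of round $t$.

Let $T\ge2$, $\delta\in(0,1/2]$ and $L=\ln(dTRG/\delta)$. The notation $\tilde O$ hides powers of $L$. Time counts arithmetic operations and oracle calls. We write $C$ for an absolute constant that may change between occurrences. The absolute constants $C_1,C_2,C_3,C_4$ are chosen sufficiently large, in this order.

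For a distribution $\rho$ with mean $\mu$ and covariance $\Sigma$, let $|v|=\|\Sigma^{-1/2}v\|_2$, with unit ball $\mathcal B$. For an affine function $a$, let $s(a)=\|\Sigma^{1/2}\nabla a\|_2$ be its standard deviation under $\rho$. Replacing $\Sigma$ by an estimate $H$ defines $|v|_H$ and $\hat s(a)$. The uniform distribution on $\mathcal W$ is $\pi$, and the point mass at $w$ is $[w]$.

### 3.2 Generic Framework

The learner maintains a convex function $F_t$, consisting of an affine part and a buffer of nonlinear terms. It always adds a tangent plane of the new loss to the affine part. Occasionally it also stores part of the remainder, and only then does it discount the past. A *rule* specifies the distribution to play and the part to store.

> **Algorithm 1: Discounted EW with a buffer**
>
> **Input:** a rule with parameters $\Lambda\ge1$ and $\sigma\le1/20$, and a batch size $n$.
>
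> Set $\varepsilon=1/20000$, $M=4GR$, $\theta=1/(C_4d^3L)$, $\lambda=\varepsilon\theta/(3d)$ and $N=\lceil\lambda^{-1}\ln(MT^2)\rceil$. Initialize $F_1=0$ and $A_0=\mathrm{diag}(R^{-2}I_d,1)$.
>
> For $t=1,\dots,T$:
>
> 1. Let $\rho\propto e^{-F_t}$ on $\mathcal W$. Draw $n$ points from $\rho$, with empirical mean $c$ and covariance $H$. Draw fresh points $w_1,\dots,w_n$, with mean $\bar w$. Play the distribution $Q_t$ given by the rule.
> 2. Receive $f_t$ and set $g=g_t=f_t/\Lambda$. Let $a$ be the tangent plane of $g$ at $c$, and let $r=g-a$. Call the round *steep* if $\hat s(a)>\sigma$, and *flat* otherwise.
> 3. The rule returns a convex $h$ with $0\le h\le r$ and a number $\tau\ge0$. In steep rounds, $\tau=1$.
> 4. Set $p=\min\{1,\tau/\theta\}$ if $\tau>1/T$, and $p=0$ otherwise. Draw $\xi_t\sim\mathrm{Bernoulli}(p)$.
> 5. If $\xi_t=0$, set $A_t=A_{t-1}$ and $F_{t+1}=F_t+a$.
> 6. If $\xi_t=1$, define the symmetric matrix $B_t$ by $(u,1)^\top B_t(u,1)=1+|u-c|_H^2$, and set $A_t=A_{t-1}+B_t$. Let $\chi_t\le1$ be the largest eigenvalue of $A_t^{-1}B_t$. Set
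> $$\lambda_t=\lambda+\frac{\chi_t}{12d},\qquad F_{t+1}=(1-\lambda_t)F_t+a+\frac hp .$$
> The term $h/p$ enters the buffer. If the buffer now has $N+1$ terms, remove the oldest from the buffer and from $F_{t+1}$.

The buffer has at most $N=O(d^4L^2)$ terms. A batch size $n=\mathrm{poly}(d,L,1/\sigma)$ ensures, with high probability, that
$$
|c-\mu|\le\sigma,\qquad |\bar w-\mu|\le\sigma,\qquad \Sigma/4\preceq H\preceq4\Sigma. \tag{2}
$$
Let $\mathbb E'$ denote expectation given the past, $f_t$, and all points drawn from $\rho$ in round $t$.

**Definition 2 (Admissible rule).** A rule is admissible if the following holds in each round, given the past and $f_t$, with probability at least $1-\delta/(4T)$ over the points drawn from $\rho$. First, (2) holds. Second, if the round is steep, then
$$
\frac{m_t(Q_t)}\Lambda\le-\frac12\ln\mathbb E_\rho e^{-2(a+h)}-\theta. \tag{3}
$$
Third, if the round is flat, then
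$$
h(u)\le16\tau|u-c|_H\ \text{ for all }u\in\mathcal W,\qquad \rho(h\ge\tau/40)\ge\frac1{100}, \tag{4}
$$
$$
\frac{m_t(Q_t)}\Lambda\le a(\bar w)-24\,s(a)^2+\varepsilon\,\mathbb E'\min\{\tau,1\}+\frac2T. \tag{5}
$$

**Proposition 1.** *Under Assumptions 1–3, Algorithm 1 with an admissible rule has $\mathrm{Reg}_T=O(\Lambda dL)$ with probability at least $1-\delta$.*

**The replay rule.** Set
$$
\psi=\sqrt{\ln 2d},\qquad \kappa=\frac1{C_2\psi L},\qquad \sigma=\frac\kappa{C_1},\qquad \Lambda=\frac{C_3}{\kappa^2}.
$$
Shrink the samples to $v_i=\bar w+\kappa(w_i-\bar w)$, replacing any $v_i\notin\mathcal W$ by $c$. Play
$$
Q_t=\Big(1-\frac1T\Big)\frac1n\sum_{i=1}^n[v_i]+\frac{[c]+\rho}{2T}. \tag{6}
$$
In a steep round, return $h=r$. In a flat round, draw a third batch of $n$ points $w$ from $\rho$, and let $\tau$ be the empirical $0.95$-quantile of $r((w+c)/2)$. Return
$$
h(u)=\min_{v\in\mathcal W}\big\{r(v)+16\tau|u-v|_H\big\}. \tag{7}
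$$
Storing $h$ means keeping the loss $f_t$ and $O(d^2)$ numbers. In online prediction, keeping $f_t$ means keeping the example $(x_t,y_t)$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with the replay rule keeps $O(d^4L^2)$ past losses and takes $\mathrm{poly}(d,L)$ time in every round. With probability at least $1-\delta$,*
$$
\mathrm{Reg}_T=O\big(dL^3\log 2d\big).
$$

Regret of order $d\log T$ is unavoidable even without computational limits (Rissanen, 1984; Shamir, 2020). Theorem 1 is therefore optimal up to logarithmic factors.

### 3.3 Analysis of Algorithm 1

The complete proofs are in Appendix A.

*Proof Sketch.* Let $\Phi(F)=-\ln\mathbb E_\pi e^{-F}$, and fix the additive constant of $F_t$ suitably. Then
$$
\frac{\mathrm{Reg}_T}{\Lambda}=\underbrace{\sum_t\frac{m_t(Q_t)}\Lambda-\Phi(F_{T+1})}_{\text{(A) prediction gap}}+\underbrace{\Phi(F_{T+1})-\min_u\sum_tg_t(u)}_{\text{(B) compression gap}} .
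$$

**① Bounding the prediction gap.** The learner plays points much closer to the center than typical samples of $\rho$. It therefore pays only a small fraction of the amount by which the remainder $r$ raises $\Phi$. Each stored term creates a surplus of order at least $\theta$. By log-concavity, discounting at rate $\lambda$ costs only $O(d\lambda)$, so this surplus pays for the discount. After $N$ discounts, an old term is negligible.

**② Bounding the compression gap.** In expectation, each round adds at most $g_t$ to $F_t$. Importance weighting can still overshoot badly at a distant comparator. The discount, however, also removes the most at distant points. The extra rate $\chi_t/(12d)$ cancels the overshoot, and a log-determinant argument bounds its total cost by $O(dL)$. ∎

**Remark 1 (Technical Discussion).** Several ingredients have precedents:

- Subsampling around a Taylor expansion is used in large-scale MCMC (Bardenet et al., 2017).
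- Online importance sampling underlies streaming sparsification (Cohen et al., 2016).
- Contracted samples appear in kernelized EW (Bubeck et al., 2021), and sampled centers appear in cutting-plane methods (Bertsimas and Vempala, 2004).
- Zimmert et al. (2022) cancel comparator-dependent errors at a log-determinant cost.

The new step is to discount only when a term is stored, and to pay for that discount with the prediction surplus. We never bound the number of rounds that store a term, and $F_t$ need not approximate the cumulative loss.

## 4 Instantiation to Non-stationary Prediction

### 4.1 Dynamic Regret

Define $\text{D-Reg}_T=\sum_t\ell(z_t,y_t)-\sum_tf_t(u_t)$. We run one copy of Algorithm 1 on each dyadic interval and mix the $O(\log T)$ active copies.

**Corollary 1.** *Let $\ell$ be $\eta$-mixable and let $D\ge1$. Suppose Assumptions 2 and 3 hold on the ball of radius $R=2DT$, and define $L$ with $\max\{1,\eta G\}$ in place of $G$. There is a learner that keeps $\mathrm{poly}(d,L)$ examples and maintains $Q_t$ in $\mathrm{poly}(d,L)$ time per round, with the following guarantee for some $\mathcal R=O(dL^5/\eta)$. With probability at least $1-\delta$, for all comparator sequences with $\|u_t\|_2\le D$,*
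$$
\text{D-Reg}_T\le\mathcal R+2\sqrt{\mathcal R\,GT P_T}.
$$
*If the $f_t$ are also $\beta$-smooth, then on the same event*
$$
\text{D-Reg}_T\le3\mathcal R+\tfrac32\,\mathcal R^{2/3}(\beta T)^{1/3}P_T^{2/3}.
$$

The proof is in Appendix B. For Example 2, the bound is $\tilde O(d+d^{2/3}T^{1/3}P_T^{2/3})$. The norm bound $D$ appears only in logarithms, and the number of labels affects only the cost of evaluating a loss and its gradient.

**Implementations.** Turning $Q_t$ into $z_t$ depends on the loss. For the log loss, $z_t$ is the mixture of the model's forecasts under $Q_t$, and we sample from it by first drawing $w\sim Q_t$.

For a small label set $\mathcal Y$, we may replace $\rho$ in (6) by the uniform distribution on minimizers, to additive error 1, of the $|\mathcal Y|$ candidate losses. This decreases that component's contribution to $\mathbb E_{Q_t}e^{-f_t}$ by a factor of at most $e|\mathcal Y|$. The proof is then unchanged after adding $\ln|\mathcal Y|$ to $L$, and $Q_t$ has an explicit finite support.

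### 4.2 More Comparison with Related Work

- For logistic regression, Xie et al. (2026) obtain dynamic regret $\tilde O(dD+\sqrt{dDTP_T})$ in $\tilde O(d^2)$ time per round. Corollary 1 has the fast rate and logarithmic dependence on $D$, at a higher polynomial cost in $d$.
- For exp-concave losses with bounded gradients, Wang et al. (2026) and Li et al. (2026) give efficient methods whose path terms scale as $d^{2/3}$ and $d^{1/3}$. The latter is sharper than Corollary 1 on that class. Neither applies to Example 1.
- For portfolio selection, a recent preprint (arXiv:2612.38058) obtains regret $O(d\log T)$ with time and memory independent of $T$. It merges rounds of small leverage into quadratics, using the form of the portfolio loss.
- Lee et al. (2019) sample from a growing sum of convex functions with polylogarithmically many gradient evaluations per round. They assume smoothness and concentration of the posteriors, and they retain access to all past functions.

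**Limitations.** Our algorithm is randomized and uses log-concave sampling. Its polynomial has high degree, and we have not optimized the logarithmic factors. We do not claim that it is practical.

## 5 Learning without Replay

A learner is *replay-free with $k$ queries* if, after choosing $Q_t$, it makes at most $k$ adaptive queries to $f_t$ during round $t$ and receives no other information about $f_t$. We allow any *local* oracle, whose answer at $w$ depends only on $f_t$ in an arbitrarily small neighborhood of $w$. This model includes online Newton methods and all other methods that build a surrogate from values and derivatives when the loss arrives.

**The replay-free rule.** Set $\sigma=1/C_1$ and $\Lambda=C_3dL$. Play
$$
Q_t=\Big(1-\frac1T\Big)\,\mathcal N\Big(\bar w,\frac{200H}\Lambda\Big)+\frac{[c]+\pi}{2T}, \tag{8}
$$
moving any Gaussian mass outside $\mathcal W$ to $c$.

- In a steep round, compute $b$ with $\min_{\mathcal W}g-\sigma/1000\le b\le\min_{\mathcal W}g$. Return $h=(b-a)_+$.
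- In a flat round, draw $v\sim\mathcal N':=\mathcal N(\bar w-200H\nabla a,\ 200H/\Lambda)$. If $v\in\mathcal W$ and $|v-c|_H\le\varepsilon/4$, let $a_v$ be the tangent plane of $g$ at $v$, and return $h=(a_v-a)_+$ and $\tau=\hat s(a_v-a)$. Otherwise return $h=0$ and $\tau=0$.

Each stored term is now a hinge function described by $d+1$ numbers.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with this rule is replay-free and uses $\mathrm{poly}(d,L)$ time, memory and queries per round. With probability at least $1-\delta$, $\mathrm{Reg}_T=O(d^2L^2)$.*

**Theorem 3.** *Let $\mathcal W$ be the Euclidean unit ball, $T\ge\max\{2,d^4\}$ and $k\ge1$. For every randomized replay-free learner with $k$ queries, there is a fixed sequence of convex 1-Lipschitz losses such that*
$$
\mathbb E\,\mathrm{Reg}_T\ \ge\ \frac{d^2}{8\ln(18d^3T^2k)}-1 .
$$

In particular, at horizon $T=d^4$, a replay-free learner needs $\exp(\Omega(d^{\,x}))$ queries per round to reach regret $d^{2-x}$, for any fixed $x\in(0,1)$. With replay, polynomially many queries give $\tilde O(d)$.

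In the hard instance, each loss penalizes points outside a small ball, except along a thin spike that points to the comparator. The spike cannot be found in the round in which the loss is issued, because its direction depends on future randomness. Hiding a spike on a ball is a familiar device from oracle lower bounds for diameter estimation (Lovász and Simonovits, 1992). Both theorems are proved in Appendix C.

## 6 Conclusion

For convex losses, the static and dynamic guarantees of continuous exponential weights can be attained, up to logarithmic factors, in time and memory polylogarithmic in the horizon. With polynomially many queries, the optimal dependence on dimension is $d$ if a few old losses can be replayed and $d^2$ if none can. It remains open whether the latter rate can be attained for general convex losses at the $O(d^2)$ per-round cost of an online Newton update.

## A Omitted Proofs for Section 3

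Facts 1–3 are published results, stated in Appendix D. We analyze the algorithm with exact samples from $\rho$ and account for sampling error at the end of Appendix A.3.

### A.1 Useful Lemmas

**Lemma 1.** *Let $F$ be convex and continuous on $\mathcal W$. Let $\rho\propto e^{-F}$ and $\Delta=F-\min F+d$. Then:*

*(a) Every closed convex set $S$ with $\rho(S)\ge0.9$ contains $\mu+\mathcal B/4$.*

*(b) $\ln\mathbb E_\rho e^{x\Delta}\le3dx$ for $0\le x\le1/2$.*

*(c) $|u-\mu|\le\Delta(u)+1$ for all $u\in\mathcal W$.*

*Proof.* (a) Suppose a point $v\in\mu+\mathcal B/4$ lies outside $S$. Choose an affine $a$ with $a<a(v)$ on $S$. Since $a(v)\le a(\mu)+s(a)/4$, Fact 1 gives $\rho(S)\le1-(1/e-1/4)<0.9$, a contradiction.

For (b) and (c), assume $\min F=0$. Fix $u\in\mathcal W$, $x\in[0,1)$ and a function $\varphi\ge0$. Restrict the integral $\mathbb E_\rho\varphi$ to $(1-x)\mathcal W+xu$, change variables, and use convexity of $F$. This gives
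$$
\mathbb E_\rho\varphi\ \ge\ (1-x)^de^{-xF(u)}\;\mathbb E_{w\sim\rho}\big[\varphi((1-x)w+xu)\,e^{xF(w)}\big]. \tag{9}
$$

(b) Take $\varphi=1$ and let $u$ minimize $F$. Then $\mathbb E_\rho e^{xF}\le(1-x)^{-d}\le e^{2dx}$.

(c) Let $z$ be an affine function with mean 0, variance 1 and $z(u)=|u-\mu|$. Take $\varphi=(1+z)^2$ in (9) and use $e^{xF(w)}\ge1$:
$$
2\ge(1-x)^de^{-xF(u)}\big[(1-x)^2+(1+x|u-\mu|)^2\big].
$$
Equality holds at $x=0$. Differentiating there gives $-2\Delta(u)-2+2|u-\mu|\le0$. ∎

**Lemma 2.** *Suppose (2) holds, and consider either of our two rules. Then*
$$
m_t(Q_t)/\Lambda\le g(c)+\ln(2T)/\Lambda. \tag{10}
$$
*In a flat round,*
$$
m_t(Q_t)/\Lambda\le a(\bar w)-24s(a)^2+\varepsilon/3. \tag{11}
$$
*In a steep round,*
$$
\rho\big(a\ge g(c)+\sigma/40\big)\ge1/4. \tag{12}
$$

*Proof.* The atom at $c$ gives (10). Write $s=s(a)$ and recall that $g(c)=a(c)$.

In a flat round, $s\le2\sigma$ and $a(c)\le a(\bar w)+s$. For large $C_1$ and $C_3$, we have $s+24s^2+\ln(2T)/\Lambda\le\varepsilon/3$, which proves (11).

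In a steep round, $s\ge\sigma/2$, so $a(\mu)+s/10\ge a(c)+s/20\ge g(c)+\sigma/40$. Fact 1 now proves (12). ∎

### A.2 Proof of Proposition 1

Let $\Delta_t=F_t-\min F_t+d$. Additive constants do not affect the algorithm, so we may write its update as
$$
F_{t+1}=F_t+a_t+\xi_t\big(h_t/p_t-\lambda_t\Delta_t\big)-D_t, \tag{13}
$$
where $D_t$ is the removed term, or zero if there is none. Terms multiplied by $\xi_t$ are zero when $\xi_t=0$.

Every stored term starts between $0$ and $MT$ and is discounted $N$ times before removal. Hence $0\le D_t\le e^{-\lambda N}MT\le1/T$. Up to a constant, $F_t$ is a combination of earlier $a_s$ and $h_s/p_s$ with coefficients in $[0,1]$. Hence $\Delta_t\le2MT^2+d$. Also, $\lambda_t\le1/6$ and $3d\lambda_t=\varepsilon\theta+\chi_t/4$.

Let $\mathcal G$ be the event that the conditions of Definition 2 hold in all rounds. It has probability at least $1-\delta/4$. The pathwise inequalities below are asserted on $\mathcal G$. The supermartingale bounds do not condition on $\mathcal G$.

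**① Bounding the extra discount.** Put $\nu_t(u)^2=1+|u-c_t|_{H_t}^2$ and
$$
V_t(u)=(u,1)^\top A_t(u,1)=V_0(u)+\sum_{s\le t}\xi_s\nu_s(u)^2,\qquad 1\le V_0(u)\le2 .
$$
By (2) and Lemma 1(c), $\nu_t\le2\Delta_t+5\le7\Delta_t$ on $\mathcal W$. Thus $V_T\le e^{O(L)}$ on $\mathcal W$. Evaluating $V_T$ at $0$ and at the signed coordinate vectors shows that the diagonal entries of $A_T$ are at most $e^{O(L)}$.

When $\xi_t=1$, we have $\det A_{t-1}/\det A_t\le1-\chi_t$. Hadamard's inequality then gives
$$
\sum_t\xi_t\chi_t\le\ln\frac{\det A_T}{\det A_0}=O(dL). \tag{14}
$$
In the same rounds $\nu_t^2\le\chi_tV_t$, so $\sqrt{V_t}-\sqrt{V_{t-1}}\le\nu_t^2/\sqrt{V_t}\le\sqrt{\chi_t}\,\nu_t$. Summing,
$$
\sqrt{V_T(u)}\le\sqrt2+7\sum_t\xi_t\sqrt{\chi_t}\,\Delta_t(u). \tag{15}
$$

**② Bounding the prediction gap.** Let $I_t=\Phi(F_{t+1})-\Phi(F_t)$. By (13),
$$
I_t\ge-\ln\mathbb E_\rho\exp\big(-a-\xi_t(h/p-\lambda_t\Delta_t)\big)-1/T .
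$$

In a steep round, $p=\xi_t=1$. Cauchy–Schwarz, Lemma 1(b) and (3) give
$$
I_t\ge-\tfrac12\ln\mathbb E_\rho e^{-2(a+h)}-3d\lambda_t-\frac1T\ \ge\ \frac{m_t(Q_t)}\Lambda-\frac{\chi_t}4-\frac1T. \tag{16}
$$

In a flat round, $s:=s(a)\le1/10$. Let $Z_t=\xi_t\min\{\tau/p,1\}$. The definition of $p$ gives
$$
\xi_t\theta\le Z_t\le1,\qquad \mathbb E'Z_t\ge\mathbb E'\min\{\tau,1\}-1/T .
$$
If $\xi_t=1$, then (4) implies
$$
-\tfrac13\ln\mathbb E_\rho e^{-3h/p}\ge\tfrac1{300}\big(1-e^{-3Z_t/40}\big)\ge Z_t/5000=4\varepsilon Z_t .
$$
Apply Hölder's inequality with exponents $(3,3,3)$, followed by Fact 1 and Lemma 1(b). We get
$$
I_t\ge a(\mu)-18s^2+2\varepsilon Z_t-\xi_t\chi_t/4-1/T .
$$
For $\xi_t=0$, the same inequality follows directly from Fact 1. Combining it with (5),
$$
\frac{m_t(Q_t)}\Lambda-I_t\le\underbrace{a(\bar w)-a(\mu)-6s^2}_{U_t}+2\varepsilon\underbrace{\big(\tfrac12\mathbb E'Z_t-Z_t\big)}_{U'_t}+\frac{\xi_t\chi_t}4+\frac4T. \tag{17}
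$$

Set $U_t=U'_t=0$ unless the round is flat and $s\le1/2$. This condition and the function $a$ are determined by the past, $f_t$ and the first batch. Given these, Jensen's inequality and Fact 1 show that $\mathbb E\,e^{U_t}\le1$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we also have $\mathbb E'e^{U'_t}\le1$.

By Markov's inequality, each of $\sum_tU_t$ and $\sum_tU'_t$ is at most $\ln(4/\delta)$, except with probability $\delta/4$. Summing (16) and (17), and using (14) and $\Phi(F_1)=0$,
$$
\sum_tm_t(Q_t)/\Lambda\le\Phi(F_{T+1})+O(dL). \tag{18}
$$

**③ Bounding the compression gap.** Fix $u\in\mathcal W$. In rounds with $0<p_t<1$, let $Y_t=\xi_th_t(u)/p_t$. Let $X(u)=\sum(Y_t-h_t(u))$, summed over those rounds. Since $a_t+h_t\le g_t$ and $h_t\ge0$, (13) gives
$$
F_{T+1}(u)\le\sum_tg_t(u)+X(u)-\sum_t\xi_t\lambda_t\Delta_t(u). \tag{19}
$$

Given everything before the coin $\xi_t$, the mean of $Y_t$ is $h_t(u)$. The inequality $e^{y-y^2/2}\le1+y$ for $y\ge0$ therefore implies, for every $x>0$,
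$$
\mathbb E\exp\Big(xX(u)-\tfrac{x^2}2\sum Y_t^2\Big)\le1 .
$$
Let $\Gamma=CdL$ and $x_j=\sqrt\Gamma/(16\theta\,2^j)$ for $0\le j\le J$, where $J=O(L)$ is chosen so that $4^J\ge V_T$ on $\mathcal G$. Call $u$ *bad* if $x_jX(u)-\frac{x_j^2}2\sum Y_t^2>\Gamma$ for some $j$. Each $u$ is bad with probability at most $(J+1)e^{-\Gamma}$. By Fubini's theorem and Markov's inequality, for large $C$ and except with probability $\delta/4$,
$$
\pi(\text{bad points})\le\tfrac12(MT)^{-d}. \tag{20}
$$

Rounds with $0<p_t<1$ are flat and have $\tau/p=\theta$. So (4) gives $\sum Y_t^2\le(16\theta)^2V_T(u)$. If $u$ is not bad, choose $j$ with $\sqrt{V_T(u)}\le2^j<2\sqrt{V_T(u)}$. Using (15),
$$
X(u)\le40\theta\sqrt{\Gamma V_T(u)}\le1+280\,\theta\sqrt\Gamma\sum_t\xi_t\sqrt{\chi_t}\,\Delta_t(u).
$$
By the AM–GM inequality, $\lambda_t\ge\sqrt{\varepsilon\theta\chi_t}/(3d)$. For large $C_4$, this is at least $280\,\theta\sqrt{\Gamma\chi_t}$. Hence (19) gives $F_{T+1}(u)\le\sum_tg_t(u)+1$ for every $u$ that is not bad.

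Let $u^*$ minimize $\sum_tg_t$. The set $(1-\frac1{MT})u^*+\frac1{MT}\mathcal W$ has $\pi$-measure $(MT)^{-d}$. On this set, $\sum_tg_t\le\sum_tg_t(u^*)+1$, and by (20) at least half of the set is not bad. Therefore
$$
\Phi(F_{T+1})\le\sum_tg_t(u^*)+2+\ln2+d\ln(MT).
$$
Combine this with (18) and multiply by $\Lambda$. The four failure probabilities sum to $\delta$. ∎

### A.3 Proof of Theorem 1

We show that the replay rule is admissible. Proposition 1 then gives the regret bound, because $\Lambda=O(L^2\log2d)$.

**① The good event.** Let $r^\circ(w)=r((w+c)/2)$, and let $q$ be the least number with $\rho(r^\circ\le q)\ge0.9$. The set $S=\{w\in\mathcal W:r^\circ(w)\le q\}$ is closed and convex. It does not depend on $w_1,\dots,w_n$.

Let $\gamma(v)=\inf\{x>0:\mu+v/x\in S\}$ be its gauge. By Lemma 1(a), $\gamma\le4|\cdot|$. Since $\gamma$ is subadditive, it is 4-Lipschitz in $|\cdot|$. The median of $\gamma(w-\mu)$ under $\rho$ is at most 1.

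For $n=\mathrm{poly}(d,L)$ and large $C_2$, the following all hold with probability at least $1-\delta/(4T)$:

1. Condition (2) holds, by the consequence noted after Fact 1.
2. At least $n/5$ of the $w_i$ satisfy $a(w_i)\le a(\mu)-s(a)/10$, by Fact 1 and Hoeffding's inequality.
3. Every $w_i$ satisfies $\kappa\gamma(w_i-\mu)\le\varepsilon/8$, by Fact 2 and a union bound.
4. In a flat round, $q\le\tau$ and $\rho(r^\circ\ge\tau)\ge0.02$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

Assume these statements. We have $v_i-c=\kappa(w_i-\mu)+(1-\kappa)(\bar w-\mu)+(\mu-c)$, so $\gamma(v_i-c)\le\varepsilon/8+8\sigma\le\varepsilon/4$. The point $z=c+\frac2\varepsilon(v_i-c)$ then satisfies $\gamma(z-\mu)\le4\sigma+1/2\le1$, so $z\in S$. Since $v_i=(1-\varepsilon)c+\varepsilon\,\frac{z+c}2$ and $r(c)=0$, convexity gives
$$
v_i\in\mathcal W\quad\text{and}\quad r(v_i)\le\varepsilon q\qquad\text{for all }i. \tag{21}
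$$

**② Verifying (4).** The function (7) is convex and satisfies $0\le h\le r$. Taking $v=c$ in (7) gives $h(u)\le16\tau|u-c|_H$.

The second part of (4) is trivial for $\tau=0$, so let $\tau>0$. Put $S_h=\{h\le\tau/2\}$ and $S_r=\{r\le\tau/2\}$. By (7) and (2), $S_h\subset S_r+\mathcal B/16$.

Suppose that $\rho(S_h)>0.99$. Lemma 1(a) gives $\mu+\mathcal B/4\subset S_r+\mathcal B/16$. Comparing support functions yields $\mu+3\mathcal B/16\subset S_r$, and hence $c+\mathcal B/16\subset S_r$. Write any $w\in S_h$ as $w=v+z$ with $v\in S_r$ and $|z|\le1/16$. Then $(w+c)/2$ is the midpoint of $v$ and $c+z$, so it lies in $S_r$.

Thus $\rho(r^\circ\le\tau/2)>0.99$, which contradicts statement 4. We conclude that $\rho(h>\tau/2)\ge0.01$.

**③ Verifying (5).** Here $\mathbb E'\min\{\tau,1\}=\min\{\tau,1\}$. If $\tau>1$, then (11) suffices.

Suppose $\tau\le1$. Let $s=s(a)$ and $X_i=a(v_i)-a(\bar w)$. The $X_i$ sum to zero, and at least a fifth of them are at most $-\kappa s/20$. With $y=\Lambda\kappa s/20$,
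$$
\ln\frac1n\sum_ie^{-\Lambda X_i}\ge\ln\Big(1+\frac{e^y-1-y}5\Big)\ge\frac{\min\{y^2,y\}}C\ge24\Lambda s^2 .
$$
The last step uses $\Lambda\kappa^2=C_3$ and $s\le2\kappa/C_1$. By (21), $g(v_i)\le a(\bar w)+X_i+\varepsilon\tau$. The first component of (6) now gives (5), since $-\ln(1-1/T)\le2/T$.

**④ Verifying (3).** Here $a+h=g$. Let $b=-\frac12\ln\mathbb E_\rho e^{-2g}$. We claim that
$$
m_t(Q_t)/\Lambda\le b-\sigma/1000+\ln(8T)/\Lambda. \tag{22}
$$
If $g(c)\le b-\sigma/80$, this follows from (10).

Otherwise, (12) gives $\rho(g\ge b+\sigma/80)\ge1/4$. The variable $Y=e^{-2(g-b)}$ has mean 1 under $\rho$, so $\mathbb E(Y-1)_+=\mathbb E(1-Y)_+\ge\sigma/320$. By Jensen's inequality,
$$
1+\mathbb E\,Y^{\Lambda/2}\ge\mathbb E\max\{Y,1\}^{\Lambda/2}\ge(1+\sigma/320)^{\Lambda/2}\ge e^{\Lambda\sigma/1000}\ge2 .
$$
Hence $\mathbb E_\rho e^{-\Lambda(g-b)}\ge\frac12e^{\Lambda\sigma/1000}$. The component $\rho$ of (6) gives (22), even if its contribution is halved.

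Finally, $\Lambda\sigma=C_3C_2\psi L/C_1$. For large $C_3$ and $C_4$, the right side of (22) is therefore at most $b-\sigma/2000\le b-\theta$.

**⑤ Running time.** Evaluating $F_t$ requires at most $N$ convex minimizations of the form (7). The ellipsoid method solves each to accuracy $\zeta$ in time $\mathrm{poly}(d,L,\ln\frac1\zeta)$. The oscillation of $F_t$ is at most $e^{O(L)}$, so Fact 3 produces each sample in $\mathrm{poly}(d,L)$ time with total variation error $\delta/(3nT)$.

A run uses at most $3nT$ samples. It can thus be coupled with the exact run, except with probability $\delta$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## B Omitted Proofs for Section 4

*Proof of Corollary 1.* We combine geometric covering (Hazan and Seshadhri, 2009), specialist weights (Freund et al., 1997), and the random comparator of Wang et al. (2026). We apply Theorem 1 to the losses $\eta f_t$ on the ball of radius $R$. By padding with zero losses, we may assume that $T$ is a power of two and that each copy below has horizon $T$.

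**① Interval regret.** Run a copy on each of the $2T-1$ dyadic intervals $I$, with failure probability $\delta/(4T)$. Let $Q_t^I$ be its distribution.

Compute a number $\hat m_t^I\ge m_t(Q_t^I)$ by evaluating the atoms of (6) exactly and underestimating $\mathbb E_\rho e^{-\eta f_t}$ within a factor of two. By Fact 3, all these estimates succeed with probability at least $1-\delta/2$. Appendix A.3 shows that $\hat m_t^I$ satisfies (3) and (5). Proposition 1 uses the mix loss only through these two inequalities, so Theorem 1 also holds for $\hat m_t^I$.

Start each weight at $W_I=1$. In round $t$, let $q_I=W_I/\sum_{I'\ni t}W_{I'}$ for $I\ni t$. Play $Q_t=\sum_{I\ni t}q_IQ_t^I$, and then set
$$
\hat m_t=-\ln\sum_{I\ni t}q_Ie^{-\hat m_t^I},\qquad W_I\leftarrow W_I\,e^{\hat m_t-\hat m_t^I}\quad\text{for }I\ni t .
$$
Only the active weights need to be stored. The update preserves the total weight, so $\sum_{t\in I}(\hat m_t-\hat m_t^I)\le\ln(2T)$.

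Mixability gives $\eta\,\ell(z_t,y_t)\le m_t(Q_t)\le\hat m_t$. Every interval is a disjoint union of $O(\log T)$ dyadic intervals. Hence the regret on every interval, against every point of the ball, is at most $\mathcal R=O(dL^5/\eta)$.

**② Dynamic regret.** A comparator with $S$ switches has regret at most $(S+1)\mathcal R$. This settles the case $P_T=0$, so assume $P_T>0$ and fix $x>0$.

For the first bound, hold the comparator fixed until $u_t$ is more than $x$ away, and then reset it to $u_t$. This gives $\text{D-Reg}_T\le\mathcal R(1+P_T/x)+GTx$. Optimizing $x$ proves the claim.

For the second bound, let $x\le DT$ and $q_t=\min\{1,\|u_t-u_{t-1}\|_2/x\}$. Set $\tilde u_1=u_1$. Independently in each later round, set $\tilde u_t=u_{t-1}+(u_t-u_{t-1})/q_t$ with probability $q_t$, and $\tilde u_t=\tilde u_{t-1}$ otherwise. Then $\|\tilde u_t\|_2\le R$ and $\mathbb E\tilde u_t=u_t$. The expected number of switches is at most $P_T/x$.

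The variance $e_t=\mathbb E\|\tilde u_t-u_t\|_2^2$ satisfies $e_t=(1-q_t)(e_{t-1}+q_tx^2)$, so $e_t\le x^2$. By smoothness,
$$
\text{D-Reg}_T\le\mathcal R(1+P_T/x)+\beta Tx^2/2 .
$$
Take $x=\min\{DT,(\mathcal RP_T/(\beta T))^{1/3}\}$ and use $P_T\le2DT$. ∎

## C Omitted Proofs for Section 5

### C.1 Proof of Theorem 2

In every case, $a+h$ is a maximum of affine minorants of $g$, one of which is $a$. Hence $0\le h\le r$. We verify (3)–(5) whenever (2) holds.

**① Steep rounds.** Since $g(c)\ge b$, (12) gives
$$
-\tfrac12\ln\mathbb E_\rho e^{-2\max\{a,b\}}\ge b-\tfrac12\ln\Big(1-\tfrac14\big(1-e^{-\sigma/20}\big)\Big)\ge b+\frac\sigma{200}.
$$
Shrinking $\mathcal W$ by the factor $1/M$ towards a minimizer of $f_t$ gives a set of $\pi$-measure $M^{-d}$ on which $f_t\le\min f_t+1$. The component $\pi$ of (8) therefore yields
$$
\frac{m_t(Q_t)}\Lambda\le b+\frac\sigma{1000}+\frac{1+d\ln M+\ln(2T)}\Lambda .
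$$
For large $C_3$ and $C_4$, this proves (3).

**② Verifying (4).** Let $E=\{v:|v-c|_H\le\varepsilon/4\}$. Every $v\in E$ has $|v-\mu|\le1/20$, so $E\subset\mathcal W$ by Lemma 1(a).

Condition (4) is trivial if $v\notin E$. Otherwise let $a'=a_v-a$, so that $a'(c)\le0\le a'(v)=r(v)$. The first of these inequalities gives $h(u)\le\tau|u-c|_H$. In particular,
$$
r(v)\le\varepsilon\tau/4 . \tag{23}
$$
The second gives $a'(\mu)\ge-s(a')/20$. By Fact 1, $a'\ge s(a')/20\ge\tau/40$ with $\rho$-probability at least $1/4$.

**③ Verifying (5).** Let $\bar\tau=\mathbb E'\min\{\tau,1\}$. If $\bar\tau\ge1/3$, then (11) suffices, so assume $\bar\tau<1/3$.

The mean of $\mathcal N'$ is within $204\sigma\le\varepsilon/8$ of $c$ in $|\cdot|_H$. For large $C_3$, Gaussian concentration gives $\mathcal N'(E)\ge1-1/(8T)$. Hence the set $E_1=\{v\in E:\tau\le1\}$ satisfies
$$
1-\mathcal N'(E_1)\le\bar\tau+1/(8T)\le1/2 .
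$$
Completing the square in the Gaussian component of (8) gives
$$
\frac{m_t(Q_t)}\Lambda\le\frac1T+a(\bar w)-100\,\hat s(a)^2-\frac1\Lambda\ln\mathbb E_{\mathcal N'}\big[e^{-\Lambda r}\mathbf 1_{E_1}\big].
$$
By Jensen's inequality and (23), the last term, including its sign, is at most
$$
\mathbb E_{\mathcal N'}[r\mid E_1]+\frac1\Lambda\ln\frac1{\mathcal N'(E_1)}\le\frac{\varepsilon\bar\tau}2+\frac2\Lambda\Big(\bar\tau+\frac1{8T}\Big)\le\varepsilon\bar\tau+\frac1T .
$$
Since $100\,\hat s(a)^2\ge25\,s(a)^2$, (5) follows.

Proposition 1 now gives regret $O(d^2L^2)$. A flat round uses at most two queries, and a steep round also solves one convex minimization. The remaining running time is bounded as in Appendix A.3. ∎

### C.2 Proof of Theorem 3

We construct a random loss sequence that does not depend on the learner, so it suffices to consider deterministic learners. Notation in this proof is local. Set
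$$
\Gamma=\ln(18d^3T^2k),\qquad r=2\sqrt{T\Gamma},\qquad \alpha=d/r^2,\qquad R=\sqrt{2Td\Gamma}.
$$
We work on the ball of radius $R$ and write $\|\cdot\|$ for the Euclidean norm.

**① The losses.** Let $e_1,\dots,e_T$ be independent and uniform on $\{\pm1\}^d$. Put $z_t=\sum_{s<t}e_s$ and $u=z_{T+1}$. Define
$$
\gamma_t(x)=\max\{\langle v,x\rangle:\ \|v\|\le1,\ \langle v,u-z_t\rangle\le r\},
$$
$$
f_t(w)=-\alpha\langle e_t,w-z_t\rangle+\alpha\sqrt d\,\big(\gamma_t(w-z_t)-r\big)_+ .
$$
Each $f_t$ is convex and $G$-Lipschitz with $G=2\alpha\sqrt d$. We have $GR=d^2/\sqrt{2T\Gamma}\le1/2$, so rescaling the domain gives 1-Lipschitz losses on the unit ball.

Since $f_t(z_t)=0$, we have $|f_t|\le1$ on the domain whenever $\|z_t\|\le R$. In all cases, $|f_t|\le GR+GT\sqrt d\le d^2$, both on the domain and at $u$.

The comparator pays no penalty, because $\gamma_t(u-z_t)\le r$. Hence
$$
\mathbb E\sum_tf_t(u)=-\alpha\sum_t\mathbb E\langle e_t,u-z_t\rangle=-\alpha dT. \tag{24}
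$$

**② The spike is not found.** Let $\bar f_t$ be $f_t$ with $\gamma_t$ replaced by $\|\cdot\|$. It depends only on $e_1,\dots,e_t$. Call $w$ *exposed* in round $t$ if $w\ne z_t$ and
$$
\langle w-z_t,u-z_t\rangle\ge r\|w-z_t\| .
$$
If $w$ is not exposed, then $f_t=\bar f_t$ near $w$. For $w\neq z_t$, this is because the unit vector along $w-z_t$ strictly satisfies the second constraint in $\gamma_t$. For $w=z_t$, both penalties vanish nearby.

Suppose $w$ is determined by $e_1,\dots,e_t$. Since $\|e_t\|=\sqrt d$ and $r-\sqrt d\ge\sqrt{2T\Gamma}$, Hoeffding's inequality shows that $w$ is exposed with conditional probability at most $e^{-\Gamma}$.

Run the learner on $\bar f_1,\dots,\bar f_T$. In this run, its distribution $\bar Q_t$ depends only on $e_1,\dots,e_{t-1}$, and its queries in round $t$ depend only on $e_1,\dots,e_t$. Let $\mathcal G$ be the event that none of these queries is exposed and that $\|z_t\|\le R$ for all $t\le T+1$. A union bound over queries and coordinates gives
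$$
p_0:=\Pr(\mathcal G^c)\le(Tk+2dT)e^{-\Gamma}\le3dTk\,e^{-\Gamma}.
$$
On $\mathcal G$, locality of the oracle implies that the learner behaves identically on $f_1,\dots,f_T$. In particular, $Q_t=\bar Q_t$ for all $t$.

**③ The learner gains little.** Fix $w$, and let $x'$ be the projection of $w-z_t$ onto the ball of radius $r$. Then $-\bar f_t(w)\le\alpha\langle e_t,x'\rangle$. So, given $e_1,\dots,e_{t-1}$, the mean of $e^{-\bar f_t(w)}$ is at most $e^{\alpha^2r^2/2}$.

If $\|z_t\|\le R$, then on the domain
$$
e^{-f_t(w)}\le e^{-\bar f_t(w)}+3\cdot\mathbf 1[w\text{ is exposed}].
$$
In that case, Jensen's inequality gives
$$
\mathbb E\big[m_t(\bar Q_t)\mid e_1,\dots,e_{t-1}\big]\ge-\ln\big(e^{\alpha^2r^2/2}+3e^{-\Gamma}\big)\ge-\frac{\alpha^2r^2}2-3e^{-\Gamma}.
$$
The event $\|z_t\|>R$ lowers this bound by at most $d^2p_0$ in expectation. Replacing $\bar Q_t$ by $Q_t$ lowers it by at most $2d^2p_0$.

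On $\mathcal G$, the point $u$ lies in the domain. By (24), the best comparator therefore has expected total loss at most $-\alpha dT+2Td^2p_0$. Altogether,
$$
\mathbb E\,\mathrm{Reg}_T\ge T\Big(\alpha d-\frac{\alpha^2r^2}2\Big)-3Te^{-\Gamma}-5Td^2p_0\ge\frac{d^2}{8\Gamma}-1 .
$$
Averaging over the learner's randomness and then fixing the best realization of $e_1,\dots,e_T$ completes the proof. ∎

## D Technical Lemmas

In Facts 1 and 2, $\rho$ is a full-dimensional log-concave distribution on $\mathbb R^d$.

**Fact 1** (Lovász and Vempala, 2007, Section 5). *A log-concave real random variable $X$ with mean 0 and variance 1 has density at most 1. It satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>x)\le e^{1-x}$. Consequently, for every affine $a$ and $x\ge0$,*
$$
\rho\big(a\ge a(\mu)+x\,s(a)\big)\ge1/e-x,
$$
*and $\ln\mathbb E_\rho e^{a-a(\mu)}\le6\,s(a)^2$ whenever $s(a)\le1/2$.*

The last inequality follows by expanding the exponential and using $\mathbb E|X|^j\le e\,j!$. The tail bound, truncation and Hoeffding's inequality, applied entrywise in isotropic coordinates, also show that $n=\mathrm{poly}(d,L,1/\sigma)$ samples give (2) with probability at least $1-\delta/(16T)$.

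**Fact 2** (Klartag, 2023, with Gromov and Milman, 1983). *If $\varphi$ is 1-Lipschitz in $|\cdot|$, then for all $x\ge0$,*
$$
\rho\big(\varphi\ge\operatorname{median}(\varphi)+x\big)\le2\exp\Big(-\frac{x}{C\sqrt{\ln2d}}\Big).
$$

**Fact 3** (Lovász and Vempala, 2006; see Belloni et al., 2015, for inexact evaluations). *Let $\mathcal W$ satisfy Assumption 1, and let $F$ be convex on $\mathcal W$ with $\max F-\min F\le K$, where $K\ge1$. For $\zeta\in(0,1/2)$, each of the following takes $\mathrm{poly}(d,\ln(RK/\zeta))$ operations and evaluations of $F$:*

- *sampling from the density proportional to $e^{-F}$, with total variation error $\zeta$;*
- *estimating $\int_{\mathcal W}e^{-F}$ within a factor of $1.1$, with probability at least $1-\zeta$.*

*Evaluations accurate to $\mathrm{poly}(d,\ln(RK/\zeta))$ bits suffice.*
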